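# On the Critical Annealing Rate of Discounted Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are often run with a discount factor that is raised toward one during training. The existing guarantee for this practice requires a fast increase, assumes episodes of bounded length, and gives only stationarity. We determine exactly which power-law schedules lead to an optimal policy, for tabular softmax policies with exploring starts on arbitrary finite Markov decision processes. With step sizes $\alpha_i\propto i^{-\kappa}$, $3/4<\kappa<1$, the method finds $n$-discount optimal policies in every process with at most $m$ actions, $m\ge7$, if and only if

$$\sum_i\alpha_i(1-\gamma_i)^{(n+2)(m-1)-1}=\infty .$$

The case $n=-1$ is average-reward optimality. The criterion holds for exact updates and, under the usual variance condition, for sampled ones. A logarithmic schedule gives Blackwell optimality almost surely in every finite process. An online version does the same from a single trajectory in every communicating process.

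## 1 Introduction

Most *policy gradient methods* discount future rewards but do not discount the distribution of states (Thomas, 2014). The resulting direction, called the *discounted approximation*, need not be a gradient (Nota and Thomas, 2020). Since the goal is usually undiscounted, a natural remedy is to *anneal* the discount factor, raising it toward one as training proceeds (François-Lavet et al., 2015). Nota (2022) analyzed this remedy for episodes of bounded length. He showed that the undiscounted gradient tends to zero if $1-\gamma_i$ is at most a constant times the step size $\alpha_i$. His motivating question was when the discounted approximation leads to an *optimal* policy. Stationarity does not answer it, because the softmax gradient tends to zero near every deterministic policy.

For a *fixed* discount factor, tabular softmax methods reach the discounted optimum (Agarwal et al., 2021; Mei et al., 2020), even with undiscounted state weights (Laroche and Tachet des Combes, 2021; Wang et al., 2025). Sampled updates reach the optimum in finite-horizon problems (Robertson et al., 2025). Undiscounted infinite-horizon guarantees mostly assume ergodicity (e.g., Kumar et al., 2024).

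The closest result for general processes is due to Lee and Ryu (2026). Their clipped mirror ascent approaches the best average reward among strictly positive policies, which can be far below the optimum. Boone and Tuynman (2025) learn policies that meet finer optimality criteria in communicating processes, by estimating a model and running a form of policy iteration.

In this paper, we find the exact rate at which annealing stops working. Once episode lengths are unbounded, optimality requires the discount factor to rise *slowly*, and each level of Veinott's hierarchy of optimality criteria has its own critical rate (Theorem 1). This rate depends on the number of actions, but not on the number of states or on any mixing time. A logarithmic schedule meets all the criteria at once (Theorem 2), and an online version needs neither resets nor an exploration mechanism (Theorem 3).

The number of actions matters because the update conserves the sum of the logits at each state. An action that ends a rewarding episode has a disadvantage proportional to $1/(1-\gamma)$. Pushing $m-2$ such actions down pushes the currently favored action up. If $1/(1-\gamma)$ grows too quickly, a better action loses probability so fast that its logit receives only a finite total increase.

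## 2 Background

### 2.1 Notation

A *Markov decision process* (MDP) has finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function $P$, rewards $R_t\in[-1,1]$ with means $r(s,a)$, and an initial distribution $d_0$. We assume nothing about termination or chain structure. A terminal state is an absorbing state with zero reward. Except in Theorem 3, we assume *exploring starts*: $d_0(s)>0$ for all $s$.

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. For $\gamma\in[0,1)$, let $H=1/(1-\gamma)$ be the *effective horizon*. We write $V^\pi_\gamma,Q^\pi_\gamma$ for the discounted value functions, $V^*_\gamma,Q^*_\gamma$ for the optimal ones, and $\mathrm{adv}^\pi_\gamma(s,a)=Q^\pi_\gamma(s,a)-V^\pi_\gamma(s)$ for the *advantage*.

Norms are maximum norms unless marked otherwise. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on the iteration number.

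The matrix $M^\pi_\gamma=(I-\gamma P_\pi)^{-1}$ has row sums $H$ and is entrywise at least $I$. For every vector $v$,

$$V^\pi_\gamma-v=M^\pi_\gamma\,(r_\pi+\gamma P_\pi v-v). \tag{1}$$

### 2.2 Policy Gradient Methods

We use the *tabular softmax* policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Put $u(s,a)=\pi_\theta(a|s)\,\mathrm{adv}^{\pi_\theta}_\gamma(s,a)$, so that $\sum_a u(s,a)=0$. The policy gradient theorem reads

$$\frac{\partial V^{\pi_\theta}_\gamma(x)}{\partial\theta(s,a)}=M^{\pi_\theta}_\gamma(x,s)\,u(s,a). \tag{2}$$

The first two derivatives of the softmax are bounded. Differentiating $V=Mr_\pi$ therefore gives, uniformly in $\theta$,

$$\|V\|\le H,\qquad\|\nabla V(s)\|\le CH^2,\qquad\|\nabla^2V(s)\|+\|\partial_\gamma\nabla V(s)\|\le CH^3. \tag{3}$$

For $\gamma\le\gamma'$ with horizons $H\le H'$, we also have

$$\|V^\pi_{\gamma'}-V^\pi_\gamma\|\le\sum_t(\gamma'^{\,t}-\gamma^t)=H'-H. \tag{4}$$

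We study the iteration

$$\theta_{i+1}=\theta_i+\alpha_ig_i,\qquad\alpha_i=\alpha_0(i+1)^{-\kappa},\qquad\alpha_0>0,\quad\tfrac12<\kappa<1,$$

with nondecreasing $\gamma_i\in[0,1)$. A subscript $i$, as in $\pi_i,V_i,\mathrm{adv}_i,u_i,H_i$, means evaluation at $(\theta_i,\gamma_i)$.

Fix an integer $T\ge1$. The discounted approximation is

$$\hat\nabla_i=\mathbb E\Big[\sum_{t<T}Q_i(S_t,A_t)\,\nabla\ln\pi_i(A_t|S_t)\Big],$$

where $S_0\sim d_0$ and actions follow $\pi_i$. Its components are

$$\hat\nabla_i(s,a)=w_i(s)\,u_i(s,a), \tag{5}$$

with $w_i(s)=\sum_{t<T}\Pr(S_t=s)\in[d_0(s),T]$.

The *exact method* takes $g_i=\hat\nabla_i$. This is the iteration of Nota (2022), except that the process may continue beyond time $T$. The *sampled method* chooses $L_i\ge1$ with $\gamma_i^{L_i}\le\alpha_i$, draws one rollout of $T+L_i$ steps, and uses the REINFORCE estimate

$$g_i=\sum_{t<T}\nabla\ln\pi_i(A_t|S_t)\sum_{l<L_i}\gamma_i^lR_{t+l}.$$

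Write $\mathbb E_i$ for expectation given the past. In both methods, the error $\xi_i=g_i-\hat\nabla_i$ satisfies

$$\|g_i\|+\|\xi_i\|\le CH_i,\qquad\|\mathbb E_i\xi_i\|\le C\alpha_iH_i. \tag{6}$$

### 2.3 Optimality as the Discount Vanishes

For each $\pi$, the entries of $V^\pi_\gamma$ and $\mathrm{adv}^\pi_\gamma$ are rational functions of $\gamma$. A rational function has a limit in $[-\infty,\infty]$ as $\gamma\uparrow1$. If that limit is zero, the function is $O(1/H)$.

A policy is *Blackwell optimal* if $V^\pi_\gamma=V^*_\gamma$ for all $\gamma$ close enough to one. Every finite MDP has such a policy (Blackwell, 1962), so $V^*_\gamma$ is rational near one. For an integer $n\ge-1$, a policy is *$n$-discount optimal* (Veinott, 1969) if

$$\lim_{\gamma\uparrow1}H^n\,\|V^*_\gamma-V^\pi_\gamma\|=0.$$

The case $n=-1$ means optimal average reward from every state. The case $n=0$ is *bias optimality*, which means optimal total reward when all policies terminate. By rationality, a policy is Blackwell optimal exactly when it is $n$-discount optimal for every $n$. See Puterman (1994, Chapter 10).

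## 3 Values under a Slowly Rising Discount Factor

In this section, we give conditions on a single sample path that force optimality. Constants may depend on the path. We consider any sequence $\theta_{i+1}=\theta_i+\alpha_i(\hat\nabla_i+\xi_i)$ in which $\hat\nabla_i$ has the form (5), with arbitrary weights $w_i(s)\in[0,T]$.

Fix integers $N\ge0$ and $m\ge\max(|\mathcal A|,3)$, and put

$$q=(N+1)(m-1)-1.$$

Define the error in the first-order change of the value by

$$e_i(s)=V^{\pi_{i+1}}_{\gamma_i}(s)-V_i(s)-\alpha_i\langle\nabla V_i(s),\hat\nabla_i\rangle .$$

**Assumption 1.** We have $\alpha_iH_i\to0$. The series $\sum_i\alpha_i\xi_i$ converges, and so does $\sum_iH_i^{2N+2}e_i(s)$ for every $s$.

**Assumption 2.** We have $H_i\to\infty$. There are indices $k_0<k_1<\cdots$ and $c>0$ such that, with $h_j=H_{k_j}$,

$$\sum_{k_j\le i<k_{j+1}}\alpha_iw_i(s)\ge c\quad\text{for all }j,s,\qquad h_{j+1}-h_j=o(h_j^{-3N-3}).$$

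We call the intervals $[k_j,k_{j+1})$ *sweeps*.

**Assumption 3.** For every $s$, $\ \sum_i\alpha_iw_i(s)H_i^{-q}=\infty$.

For fixed $\gamma$, Agarwal et al. (2021) combine monotone improvement with the conservation of the sum of logits. We use the same two ingredients. Here, however, the values may diverge like $H_i$, while the advantages that matter may vanish like $H_i^{-N}$. We begin with what remains of monotonicity.

**Lemma 1.** *Under Assumption 1, there is a nonincreasing sequence $\eta_i=o(H_i^{-2N-2})$ such that, for all $i\le k$ and all $s$,*

$$V_k(s)-V_i(s)\ \ge\ \sum_{l=i}^{k-1}\alpha_lw_l(s)\|u_l(s,\cdot)\|_2^2-(H_k-H_i)-\eta_i .$$

*Proof.* By (2) and (5),

$$\langle\nabla V_l(s),\hat\nabla_l\rangle=\sum_xM_l(s,x)w_l(x)\|u_l(x,\cdot)\|_2^2\ \ge\ w_l(s)\|u_l(s,\cdot)\|_2^2 .$$

By (4), changing $\gamma_l$ to $\gamma_{l+1}$ lowers the value by at most $H_{l+1}-H_l$. Summing over $l$ gives the inequality with

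$$\eta_i=\max_s\ \sup_{i\le j\le k}\Big|\sum_{l=j}^{k-1}e_l(s)\Big| .$$

Since $H_l$ is nondecreasing, Abel's inequality bounds the inner absolute value by $H_j^{-2N-2}\sup_{k'\ge j}\big|\sum_{l=j}^{k'}H_l^{2N+2}e_l(s)\big|$. This supremum tends to zero as $j\to\infty$, by Assumption 1. ∎

The next lemma replaces convergence of the values. It says that they eventually follow the value curve of one deterministic policy.

**Lemma 2.** *Under Assumptions 1 and 2, some deterministic policy $\sigma$ satisfies $\|V_i-V^\sigma_{\gamma_i}\|=o(H_i^{-N})$.*

*Proof.* Fix $\omega\in(0,1)$. Constants in this proof do not depend on $\omega$, although the meaning of "late" does.

Group the sweeps into consecutive *blocks*. A block that starts at horizon $h$ contains $\ell=\lceil\omega^{-2}h^{2N+3}\rceil$ sweeps. By Assumption 2, the horizon grows by $o(h^{-N})$ over the whole block.

*Step 1: each late block has a time at which the value is close to that of a deterministic policy.* Put $\delta=\omega^2h^{-2N-2}$. The sum $\sum_sV_i(s)$ has magnitude at most $Ch$ throughout the block. Hence, over some sweep $[k,k')$ of the block, it increases by at most $Ch/\ell\le C\delta$.

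In a late block, $H_{k'}-H_k+\eta_k\le\delta$. By Lemma 1, no coordinate of the value falls by more than $\delta$ between two times in $[k,k']$. It follows that $V_{k'}(s)-V_k(s)\le C\delta$ for every $s$. Using Lemma 1 again,

$$\max_{k\le i\le k'}\|V_i-V_k\|\le C\delta,\qquad\sum_{k\le i<k'}\alpha_iw_i(s)\|u_i(s,\cdot)\|_2^2\le C\delta .$$

For each $s$, Assumption 2 now gives a time $i$ in the sweep with $\|u_i(s,\cdot)\|_2\le C\sqrt\delta$. Let $\sigma(s)$ be a most probable action at $s$ at that time. Its probability is at least $1/m$, so $|\mathrm{adv}_i(s,\sigma(s))|\le C\sqrt\delta$.

The advantage is $r(s,a)+\gamma_i\sum_xP(x|s,a)V_i(x)-V_i(s)$, and $(\gamma_i-\gamma_k)H_k\le H_i-H_k\le\delta$. Thus $\|\mathrm{adv}_i-\mathrm{adv}_k\|\le C\delta$, and so $|\mathrm{adv}_k(s,\sigma(s))|\le C\sqrt\delta$ for all $s$ simultaneously. Applying (1) with $v=V_k$ gives

$$\|V_k-V^\sigma_{\gamma_k}\|\le CH_k\sqrt\delta\le C\omega H_k^{-N}.$$

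Call $(k,\sigma)$ the *checkpoint* of the block.

*Step 2: the checkpoints stabilize.* Let $(k,\sigma)$ and $(\tilde k,\tilde\sigma)$ be consecutive late checkpoints. Then $H_{\tilde k}-H_k=o(H_k^{-N})$. Lemma 1 and (4) give, for $k\le i\le\tilde k$ and all $s$,

$$V^\sigma_{\gamma_i}(s)-C_1\omega H_i^{-N}\ \le\ V_i(s)\ \le\ V^{\tilde\sigma}_{\gamma_i}(s)+C_1\omega H_i^{-N}, \tag{7}$$

where $C_1$ does not depend on $\omega$.

For deterministic policies, write $\sigma\preceq\sigma'$ if

$$\lim_{\gamma\uparrow1}H^N\big(V^{\sigma'}_\gamma(s)-V^\sigma_\gamma(s)\big)\ge0\quad\text{for all }s.$$

These finitely many limits exist by rationality, and $\preceq$ is a preorder. Take $\omega$ so small that $2C_1\omega$ is less than the magnitude of every nonzero limit. Then (7) forces $\sigma\preceq\tilde\sigma$ for all late consecutive checkpoints.

There are finitely many deterministic policies, so all late checkpoint policies lie in one equivalence class. The values within a class differ by $o(H^{-N})$. For $\sigma$ in this class, (7) yields

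$$\limsup_iH_i^N\|V_i-V^\sigma_{\gamma_i}\|\le C_1\omega .$$

One policy $\sigma$ satisfies this along a sequence $\omega\to0$, which proves the lemma. ∎

It remains to show that $\sigma$ cannot be improved. Remove the noise from the parameters by setting $\phi_i=\theta_0+\sum_{l<i}\alpha_l\hat\nabla_l$. For a fixed state $s$, define

$$y_i(b)=e^{-\phi_i(s,b)},\qquad Z_i=\sum_{b\in\mathcal A}\frac1{y_i(b)},\qquad\lambda_i=\frac{\alpha_iw_i(s)}{Z_i}.$$

**Lemma 3.** *Suppose that $\sum_i\alpha_i\xi_i$ converges and $\alpha_i\mathrm{adv}_i$ is bounded. Then:*

- *(a) The product $\prod_by_i(b)$ does not depend on $i$.*
- *(b) $c\le\pi_i(b|s)\,y_i(b)Z_i\le C$.*
- *(c) $y_i(b)-y_{i+1}(b)=\mu_i(b)\,\lambda_i\,\mathrm{adv}_i(s,b)$, where $c\le\mu_i(b)\le C$.*
- *(d) If $\mathrm{adv}_i$ is bounded and $\sum_i\lambda_i<\infty$, then $\sum_i\alpha_iw_i(s)<\infty$.*

*Proof.* Part (a) holds because $\sum_bu_i(s,b)=0$. Part (b) holds because $\theta_i-\phi_i$ is bounded.

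For (c), the left side equals $y_i(b)(1-e^{-\Delta})$ with $\Delta=\alpha_iw_i(s)\pi_i(b|s)\mathrm{adv}_i(s,b)$. Since $\Delta$ is bounded, $1-e^{-\Delta}$ is $\Delta$ times a factor between two positive constants. Now use (b).

For (d), part (c) bounds every $y_i(b)$ from above. Part (a) then bounds each from below. Hence $Z_i$ is bounded, and $\alpha_iw_i(s)=\lambda_iZ_i$ is summable. ∎

The critical exponent comes from the following estimate.

**Lemma 4.** *Under Assumptions 1 and 3, there are no $s$, $a$ and $c>0$ such that $\mathrm{adv}_i(s,a)\ge cH_i^{-N}$ for all large $i$.*

*Proof.* Suppose there are. By Lemma 3(c), the positive sequence $y_i(a)$ is eventually nonincreasing, and

$$\sum_i\lambda_iH_i^{-N}<\infty .$$

Since $|\mathrm{adv}_l|\le2H_l$, Lemma 3(c) also gives, for every $b$,

$$y_i(b)\le C+C\sum_{l<i}\lambda_lH_l\le CH_i^{N+1}.$$

By Lemma 3(a), $1/y_i(b)$ is a constant times the product of the other coordinates of $y_i$. When $b\ne a$, one of those coordinates is the bounded sequence $y_i(a)$. Therefore

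$$\frac1{y_i(b)}\le CH_i^{(N+1)(m-2)}=CH_i^{q-N}\quad(b\ne a),\qquad\frac1{y_i(a)}\le CH_i^{q+1}. \tag{8}$$

We split the large indices into two sets.

If $1/y_i(a)\le Z_i/2$, then $Z_i\le CH_i^{q-N}$ by (8). Hence $\alpha_iw_i(s)H_i^{-q}\le C\lambda_iH_i^{-N}$, which is summable.

Otherwise $\pi_i(a|s)\ge c$ by Lemma 3(b). With $x_i=\phi_i(s,a)$, this gives $\alpha_iw_i(s)H_i^{-N}\le C(x_{i+1}-x_i)$. The last bound in (8) gives $H_i^{-1}\le Ce^{-x_i/(q+1)}$. Since $q\ge N+1$,

$$\alpha_iw_i(s)H_i^{-q}\le Ce^{-x_i/(q+1)}(x_{i+1}-x_i).$$

The sequence $x_i$ is eventually nondecreasing and has bounded increments. The right side is therefore summable, by comparison with an integral.

Together, the two cases contradict Assumption 3. ∎

**Corollary 1.** *Under Assumptions 1–3, $\|V^*_{\gamma_i}-V_i\|=O(H_i^{-N})$, and every limit point of $\pi_i$ is $(N-1)$-discount optimal. For all large $i$, so is any policy that selects a most probable action of $\pi_i$ in each state.*

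*Proof.* Take $\sigma$ from Lemma 2, and let $\Gamma(s,a)=\lim_{\gamma\uparrow1}H^N\mathrm{adv}^\sigma_\gamma(s,a)$. By Lemma 2, $H_i^N\mathrm{adv}_i(s,a)\to\Gamma(s,a)$. By Lemma 4, $\Gamma(s,a)\in[-\infty,0]$.

Where $\Gamma=0$, rationality gives $|\mathrm{adv}^\sigma_\gamma|=O(H^{-N-1})$. Elsewhere, $\mathrm{adv}^\sigma_\gamma$ is negative for $\gamma$ near one. Applying (1) to an optimal policy with $v=V^\sigma_\gamma$ gives

$$0\le V^*_\gamma-V^\sigma_\gamma\le CH^{-N}.$$

With Lemma 2, this proves the first claim.

If $\pi$ uses only pairs with $\Gamma=0$, then (1) gives $\|V^\pi_\gamma-V^\sigma_\gamma\|=O(H^{-N})$. Such a policy is therefore $(N-1)$-discount optimal. Finally, the identity $\sum_a\pi_i(a|s)H_i^N\mathrm{adv}_i(s,a)=0$ and the bound $\Gamma\le0$ force $\pi_i(a|s)\to0$ whenever $\Gamma(s,a)<0$. The other two claims follow. ∎

## 4 Failure under a Quickly Rising Discount Factor

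We now show that the exponent $q$ cannot be lowered. Let $N\ge0$, $m\ge4$ and $K=m-2$, so that $q=N+K(N+1)$. Write $\epsilon=1-\gamma$. Constants in this section are deterministic.

The MDP $\mathcal M_{N,m}$ has one decision state $s_0$, with the following actions.

- Action $a$ begins a deterministic loop of $N+1$ steps back to $s_0$. Every step pays $\frac12$.
- Action $b$ begins a second such loop. Its step $t\in\{0,\dots,N\}$ pays $\frac12+2^{-N-1}(-1)^t\binom Nt$.
- Actions $f_1,\dots,f_K$ pay zero and lead to a terminal state.

At every other state, all actions have the same effect. The distribution $d_0$ is uniform, and all rewards lie in $[0,1]$. For $N=0$ there are only two states, and actions $a$ and $b$ earn average rewards $\frac12$ and $1$.

Put $\nu=1-\gamma^{N+1}\le(N+1)\epsilon$. One pass around loop $a$ earns discounted reward $U=\nu/(2\epsilon)\in[\frac12,\frac{N+1}2]$. One pass around loop $b$ earns $U+\rho$, where $\rho=2^{-N-1}\epsilon^N$. Always choosing $b$ therefore beats always choosing $a$ by $\rho/\nu\ge c\epsilon^{N-1}$. Hence always choosing $a$ is not $(N-1)$-discount optimal.

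We drop $s_0$ from the notation and let $p=\sum_k\pi(f_k)$. The Bellman equations are

$$Q(a)=U+(1-\nu)V,\qquad Q(b)=Q(a)+\rho,\qquad V=(1-p)Q(a)+\pi(b)\rho .$$

Solving them gives

$$V=\frac{(1-p)U+\pi(b)\rho}{\nu+p-\nu p},\qquad\mathrm{adv}(f_k)=-V,\qquad\mathrm{adv}(b)=pQ(a)+(1-\pi(b))\rho .$$

In particular, $0\le pV\le C$. When $p\le\frac12$, we also have

$$V\ge\tfrac14,\qquad 1/V\le C(\epsilon+p),\qquad0\le\mathrm{adv}(b)\le\epsilon^N+2pV. \tag{9}$$

Say that the logits at $s_0$ have *level* $\bar x$ if $\theta(a)=(K+1)\bar x$ and all the others equal $-\bar x$.

**Lemma 5.** *Suppose $\sum_i\alpha_i\epsilon_i^{q'}<\infty$ for some $q'<q$. Then there is a constant $x^*$ with the following property. If the logits have level $\bar x\ge x^*$ at some time $i_0$, and $\|\sum_{l=i_0}^i\alpha_l\xi_l\|\le1$ for all $i\ge i_0$, then $\pi_i(a)\to1$.*

*Proof.* Choose $\zeta\in(0,1)$ with $N+K(N+1)/(1+\zeta)\ge q'$. Define

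$$\phi_i=\theta_{i_0}+\sum_{l=i_0}^{i-1}\alpha_l\hat\nabla_l,\qquad x_i=-\frac1K\sum_k\phi_i(f_k).$$

Then $\|\theta_i-\phi_i\|\le1$, and the coordinates of $\phi_i$ at $s_0$ sum to zero. Each $\phi_i(f_k)$ is negative and nonincreasing, so $x_i\ge\bar x$. Moreover,

$$\Delta x_i:=x_{i+1}-x_i=\alpha_iw_ip_iV_i/K\in[0,C].$$

We prove by induction that $\phi_i(b)\le0$. At any time when this holds, $\phi_i(a)=Kx_i-\phi_i(b)\ge Kx_i$. Also, some $k$ has $\phi_i(f_k)\ge-x_i$. Thus

$$\pi_i(b)+p_i\le Ce^{-Kx_i},\qquad\pi_i(b)\le Ce^{x_i}p_i. \tag{10}$$

For large $x^*$ this implies $p_i\le\frac12$. By (9),

$$0\le\phi_{i+1}(b)-\phi_i(b)\le\alpha_iw_i\pi_i(b)\epsilon_i^N+2K\pi_i(b)\Delta x_i .$$

The second term is at most $Ce^{-\zeta x_i}\Delta x_i$. For the first term there are two cases.

If $\epsilon_i^{N+1}>e^{-(1+\zeta)x_i}$, then (10) bounds it by $C\alpha_ie^{-Kx_i}\epsilon_i^N\le C\alpha_i\epsilon_i^{q'}$.

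Otherwise, (9), (10) and $K\ge2$ give

$$\alpha_iw_i\pi_i(b)\epsilon_i^N=K\,\frac{\pi_i(b)}{p_i}\,\frac{\epsilon_i^N}{V_i}\,\Delta x_i\le Ce^{x_i}(\epsilon_i^{N+1}+p_i)\,\Delta x_i\le Ce^{-\zeta x_i}\Delta x_i .$$

So, if the induction hypothesis holds through time $i$,

$$\phi_{i+1}(b)\le-\bar x+C\sum_{l\ge0}\alpha_l\epsilon_l^{q'}+C\sum_{l=i_0}^ie^{-\zeta x_l}\Delta x_l\le-\bar x+C_2 .$$

The last sum is bounded by comparison with $\int_0^\infty e^{-\zeta x}dx$, so $C_2$ does not depend on $i$, $i_0$ or $\bar x$. Taking $x^*\ge C_2$ completes the induction.

If $x_i$ were bounded, all the logits at $s_0$ would be bounded. Then $p_i\ge c$, so $\Delta x_i\ge c\alpha_i$, which is impossible because $\sum_i\alpha_i=\infty$. Hence $x_i\to\infty$, and (10) gives $\pi_i(a)\to1$. ∎

## 5 Convergence to Optimal Policies

### 5.1 The Critical Rate

The two preceding sections combine to give our main result.

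**Theorem 1.** *Let $n\ge-1$ and $m\ge7$ be integers, let $\frac34<\kappa<1$, and let $1-\gamma_i=\epsilon_0(i+1)^{-\beta}$ with $\epsilon_0\in(0,1]$ and $\beta>0$. Consider either the exact method, or the sampled method under the variance condition $\sum_i\alpha_i^2H_i^2<\infty$. The following are equivalent.*

1. *For every finite MDP with at most $m$ actions and exploring starts, and every $\theta_0$, almost surely every limit point of $\pi_i$ is $n$-discount optimal.*
2. *The series $\sum_i\alpha_i(1-\gamma_i)^{(n+2)(m-1)-1}$ diverges; that is,*
$$\beta\le\frac{1-\kappa}{(n+2)(m-1)-1}.$$

*When condition 2 fails, the sampled method fails on $\mathcal M_{n+1,m}$ with positive probability even from $\theta_0=0$.*

*Proof.* Put $N=n+1$. The exponent in condition 2 is $q$, and $q\ge6N+5$ because $m\ge7$.

*Sufficiency.* Suppose $\beta\le(1-\kappa)/q$. We check the assumptions of Corollary 1. Assumption 3 follows from condition 2 and $w_i(s)\ge d_0(s)$.

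For Assumption 2, take $k_j=\lceil j^{1/(1-\kappa)}\rceil$. The sum of the step sizes over a sweep tends to $\alpha_0/(1-\kappa)$, which gives the first requirement. We also have $h_j^q=O(j)$. Therefore

$$h_{j+1}-h_j=O(h_j/j)=O(h_j^{1-q})=o(h_j^{-3N-3}).$$

For Assumption 1, note that $4N+10\le2q$. Hence

$$\sum_i\alpha_i^2H_i^{4N+10}\le C\sum_i(i+1)^{2-4\kappa}<\infty. \tag{11}$$

In particular, $\alpha_iH_i\to0$. By Taylor's theorem, (3) and (6),

$$e_i(s)=\alpha_i\langle\nabla V_i(s),\ \xi_i-\mathbb E_i\xi_i\rangle+O(\alpha_i^2H_i^5).$$

The first term is a martingale difference of size $O(\alpha_iH_i^3)$. After multiplication by $H_i^{2N+2}$, its variances are summable by (11), and so are the remainders. Thus $\sum_iH_i^{2N+2}e_i(s)$ converges almost surely. The same decomposition handles $\sum_i\alpha_i\xi_i$. Corollary 1 now gives statement 1.

*Necessity.* Suppose $\beta>(1-\kappa)/q$. Then $\sum_i\alpha_i\epsilon_i^{q'}<\infty$ for some $q'<q$, so Lemma 5 applies to $\mathcal M_{N,m}$. For the exact method, start at level $x^*$. Then $\pi_i(a)\to1$, and no limit point is $n$-discount optimal.

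For the sampled method, start at $\theta_0=0$. Consider the event that each of the first $i_0$ rollouts starts at $s_0$ and chooses $a$ at every visit to $s_0$. This event has positive probability.

On this event, each update at $s_0$ equals $\alpha_i(\mathbf 1_a-\pi_i)$ times a number that is at least $\frac12$. The logits therefore have a deterministic level $\bar x_i$, with

$$\bar x_{i+1}\ge\bar x_i+\frac{\alpha_i}{2m}e^{-m\bar x_i}.$$

Since $\sum_i\alpha_i=\infty$, we have $\bar x_{i_0}\ge x^*$ when $i_0$ is large.

By (6), the variance condition and Doob's maximal inequality, the noise bound in Lemma 5 holds with conditional probability at least $\frac12$ when $i_0$ is large. Hence $\pi_i(a)\to1$ with positive probability. ∎

For average reward, the criterion is $\sum_i\alpha_i(1-\gamma_i)^{m-2}=\infty$. The coupling $\alpha_i\ge c(1-\gamma_i)$ of Nota (2022) forces $\beta\ge\kappa$, far beyond the critical rate. With that coupling, the exact method can settle on half the optimal average reward in the two-state MDP $\mathcal M_{0,m}$.

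This does not contradict Nota's theorem, which assumes bounded episodes. In that setting, optimal total reward needs no condition on the rate at all.

**Proposition 1.** *Suppose every trajectory reaches a terminal state within $T$ steps, and take $L_i\ge T$. For any nondecreasing $\gamma_i\to1$, under either method, the expected total reward of $\pi_i$ converges to the optimum almost surely.*

*Proof.* The values are now polynomials in $\gamma$ of degree less than $T$. The bounds in (3) and (6) hold with $H$ replaced by a constant, and (4) holds with right side $C(\gamma'-\gamma)$. So $\sum_i\alpha_i\xi_i$ and $\sum_ie_i(s)$ converge almost surely.

As in Lemma 1, the sequence $V_i(s)+C\gamma_i-\sum_{l<i}e_l(s)$ is nondecreasing. It is also bounded. Hence $V_i$ has a limit $V_\infty$, and the advantages converge.

A positive limiting advantage at $s$ would give $\sum_i\lambda_i<\infty$ by Lemma 3(c). Lemma 3(d) would then contradict $\sum_i\alpha_iw_i(s)=\infty$. Thus $V_\infty\ge r_\pi+P_\pi V_\infty$ for every $\pi$, with $V_\infty=0$ at terminal states. Iterating $T$ times shows that $V_\infty$ dominates the total reward of every policy. Finally, $V_i$ differs from the total reward of $\pi_i$ by $O(1-\gamma_i)$. ∎

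### 5.2 One Schedule for Every MDP

By Theorem 1, no power law makes the exact method optimal on all finite MDPs, even for average reward. A logarithmic schedule does, in the strongest sense of Section 2.3. Its asymptotic rate is within a polylogarithmic factor of $1/\sum_{l<i}\alpha_l$, the form of the rate for exact gradients at a fixed discount factor (Mei et al., 2020).

**Theorem 2.** *Let $\frac12<\kappa<1$ and $1-\gamma_i=1/\ln(e+i)$. For every finite MDP with exploring starts, every $\theta_0$ and either method, almost surely every limit point of $\pi_i$ is Blackwell optimal. Moreover, there is a constant $C_3$, depending only on the MDP, such that almost surely*

$$\|V^*_{\gamma_i}-V_i\|+\pi_i(a|s)=O\!\left(\frac{(\ln i)^{C_3}}{i^{1-\kappa}}\right)$$

*for every pair $(s,a)$ that no Blackwell optimal policy uses.*

*Proof.* Every power of $H_i$ grows more slowly than every positive power of $i$. So the sum on the left of (11) is finite, and Assumptions 1 and 3 hold almost surely for every $N$. With the same sweeps as before, $h_{j+1}-h_j=O(1/j)$ and $h_j=O(\ln j)$, which gives Assumption 2. Corollary 1, applied for every $N$, proves the first claim.

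For the rate, let $G_\gamma(s,a)=V^*_\gamma(s)-Q^*_\gamma(s,a)$. Near $\gamma=1$ this function is rational. It either vanishes identically, or satisfies $G_\gamma\ge H^{-N_0}$ and $|\partial_\gamma\ln G_\gamma|\le CH$ for some $N_0$. Call pairs of the second kind *bad*. By (1), a policy is Blackwell optimal exactly when it uses no bad pair. We may assume that a bad pair exists.

Put $G^\theta(s)=\sum_a\pi_\theta(a|s)G_\gamma(s,a)$. By (1),

$$D(\theta,\gamma):=\sum_s\big(V^*_\gamma(s)-V^{\pi_\theta}_\gamma(s)\big)=\mathbf 1^\top MG^\theta,\qquad\|G^\theta\|_1\le D\le CH\|G^\theta\|_1 .$$

The first two $\theta$-derivatives of $G^\theta$ are $O(\|G^\theta\|_1)$. Those of $M$ are $O(H^2)$ and $O(H^3)$. Also, $\partial_\gamma M=MP_\pi M$ and $\mathbf 1^\top MP_\pi MG^\theta\le|\mathcal S|HD$. Hence, uniformly in $\theta$ and for some $C_0\ge2$,

$$\|\nabla\ln D\|\le CH^2,\qquad\|\nabla^2\ln D\|\le CH^4,\qquad\partial_\gamma\ln D\le C_0H .$$

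By Corollary 1 with $N>N_0$, every bad pair eventually has $\mathrm{adv}_i\le-G_{\gamma_i}/2$. Then $\|u_i\|_2\ge cD_i/H_i$. By (2) and (5),

$$\langle\nabla\ln D_i,\hat\nabla_i\rangle\le-c\|u_i\|_2^2/D_i\le-cD_iH_i^{-2}.$$

Taylor's theorem now gives, for large $i$,

$$\ln D_{i+1}\le\ln D_i-c\alpha_iD_iH_i^{-2}+C_0\ln(H_{i+1}/H_i)+e_i',$$

where $e_i'=\alpha_i\langle\nabla\ln D_i,\xi_i\rangle+O(\alpha_i^2H_i^6)$. As before, $\sum_ie'_i$ converges almost surely.

Put $X_i=D_iH_i^{-C_0}\exp(\sum_{l\ge i}e'_l)$. Then $\ln X_{i+1}\le\ln X_i-c\alpha_iX_i$, which implies $1/X_{i+1}\ge1/X_i+c\alpha_i$. Summing gives $D_i=O(H_i^{C_0}i^{\kappa-1})$. Every bad pair satisfies $\pi_i(a|s)\le H_i^{N_0}D_i$, so we may take $C_3=C_0+N_0$. ∎

### 5.3 Learning from a Single Trajectory

An MDP is *communicating* if each state can be reached from every other under some policy. For these MDPs, we can remove both resets and exploring starts. We use the online eligibility-trace update of Kimura et al. (1995) and Baxter et al. (2001). At time $i$, the agent draws $A_i\sim\pi_i(\cdot|S_i)$, observes $R_i$ and $S_{i+1}$, and sets

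$$\psi_i=\nabla\ln\pi_i(A_i|S_i),\qquad z_i=\gamma_{i-1}z_{i-1}+\psi_i,\qquad\theta_{i+1}=\theta_i+\alpha_iR_iz_i,$$

with $z_0=\psi_0$.

We drive the discount factor by the visits. Let $k_0=0$, and let $k_{j+1}$ be the first $k$ such that

$$\sum_{k_j\le i<k}\alpha_i\mathbf 1\{S_i=s\}\ge1\quad\text{for every }s.$$

Set $1-\gamma_i=1/\ln(e+j)$ for $k_j\le i<k_{j+1}$.

**Theorem 3.** *Let $\frac12<\kappa<1$. In every finite communicating MDP, from every $S_0$ and $\theta_0$, almost surely every limit point of $\pi_i$ is Blackwell optimal, and $\frac1t\sum_{i<t}R_i$ converges to the optimal average reward.*

*Proof.* Define $\hat\nabla_i$ by (5) with $w_i(s)=\mathbf 1\{S_i=s\}$, and let $\xi_i=R_iz_i-\hat\nabla_i$. Here $\mathbb E_i$ conditions on the history up to and including $S_i$.

*Step 1: Assumption 1 holds for every $N$.* Let $\delta_i=R_i+\gamma_iV_i(S_{i+1})-V_i(S_i)$ and $B_i=\gamma_{i-1}V_i(S_i)z_{i-1}$, with $B_0=0$. Substitution gives

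$$\xi_i=\underbrace{\delta_iz_i+V_i(S_i)\psi_i-\hat\nabla_i}_{W_i}+(B_i-B_{i+1})+\underbrace{\gamma_i(V_{i+1}-V_i)(S_{i+1})\,z_i}_{E_i}.$$

This is a discounted analogue of the Poisson-equation decomposition in stochastic approximation (Benveniste et al., 1990), and it needs no mixing assumption. We have $\mathbb E_i\delta_i=0$, $\mathbb E_i\psi_i=0$ and $\mathbb E_i[\delta_i\psi_i]=\hat\nabla_i$. Hence $\mathbb E_iW_i=0$.

Note that $H_i\le\ln(e+i)$, $H_{i+1}\le2H_i$ and $\|z_i\|\le CH_i$. Put $\chi_i=\alpha_i+H_{i+1}-H_i$. For every $k$,

$$\sum_i\alpha_i\chi_iH_i^k<\infty. \tag{12}$$

Indeed, $\sum_i\alpha_i^2H_i^k$ is finite, $\alpha_iH_i^k\le CH_{i+1}^{-2}$, and $\sum_i(H_{i+1}-H_i)H_{i+1}^{-2}\le1$.

Write $\tilde O$ for a bound that holds up to a fixed power of $H_i$. Let $v_i$ be either a constant vector or $H_i^{2N+2}\nabla V_i(s)$. By (3), (4) and $\alpha_i-\alpha_{i+1}=O(\alpha_i^2)$,

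$$v_i,W_i,B_i=\tilde O(1),\qquad E_i=\tilde O(\chi_i),\qquad\alpha_{i+1}v_{i+1}-\alpha_iv_i=\tilde O(\alpha_i\chi_i).$$

Consider the three parts of $\sum_i\alpha_i\langle v_i,\xi_i\rangle$. The $W_i$ terms form an $L^2$-bounded martingale. The $E_i$ terms are summable by (12). The $B_i$ terms converge by summation by parts and (12), since $\alpha_i\langle v_i,B_i\rangle\to0$. So the series converges almost surely. The Taylor remainder in $e_i(s)$ is $\tilde O(\alpha_i^2)$, and Assumption 1 follows.

*Step 2: every sweep ends.* Suppose some sweep does not end. Then $H_i$ and the advantages are bounded. The set $\mathcal S_\infty=\{s:\sum_i\alpha_iw_i(s)=\infty\}$ is nonempty. We claim that, for $s\in\mathcal S_\infty$ and every $a$,

$$\sum_i\alpha_iw_i(s)\pi_i(a|s)=\infty .$$

If this sum were finite, $\phi_i(s,a)$ would converge. Lemma 3(b) would then give $\lambda_i\le C\alpha_iw_i(s)\pi_i(a|s)$, and Lemma 3(d) would contradict $s\in\mathcal S_\infty$.

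For each $s'$, the martingale $\sum_i\alpha_{i+1}\big(w_{i+1}(s')-\mathbb E_iw_{i+1}(s')\big)$ converges almost surely. Also $\alpha_{i+1}\ge\alpha_i/2$. The claim therefore shows that $s'\in\mathcal S_\infty$ whenever $P(s'|s,a)>0$ for some $s\in\mathcal S_\infty$ and some $a$. Since the MDP is communicating, $\mathcal S_\infty=\mathcal S$. The sweep must then end, a contradiction.

*Step 3: optimality.* We now have $h_j=\ln(e+j)$ for all $j$, so Assumption 2 holds for every $N$. Assumption 3 holds because $\sum_jh_j^{-q}=\infty$. By Corollary 1, every limit point is Blackwell optimal.

In a communicating MDP, the optimal average reward is a constant $\bar r$, and $V^*_\gamma=H\bar r\mathbf 1+v+o(1)$ for some vector $v$ (Puterman, 1994, Chapters 8 and 10). Substituting into the Bellman equation shows that every Blackwell optimal $\pi$ satisfies $r_\pi+P_\pi v-v=\bar r\mathbf 1$. Consequently,

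$$\mathbb E_i\big[R_i+v(S_{i+1})-v(S_i)\big]\to\bar r .$$

The terms in $v$ telescope, so the strong law for bounded martingale differences gives $\frac1t\sum_{i<t}R_i\to\bar r$. ∎

## 6 Conclusions

Theorem 1 identifies the power-law schedules under which the discounted approximation leads to an optimal tabular policy. The annealing rate decides which level of Veinott's hierarchy is guaranteed, and annealing too quickly can lose even average-reward optimality. Theorems 2 and 3 show that logarithmic annealing reaches Blackwell optimality from samples, with no model, critic, regularizer or ergodicity assumption.

These guarantees are asymptotic. Softmax policy gradient can take exponential time even at a fixed discount factor (Li et al., 2021), and we give no bound on the length of the sweeps in Theorem 3. For fewer than seven actions, the rate for $m=7$ is sufficient, but we have not determined the critical rate. The proofs also rely on the tabular parameterization.
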